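# The sharp Hölder exponent 1/3 for a self-adaptive hybrid Tseng method with fixed point constraints in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owolabi, Mewomo, Yao and Qin proposed a self-adaptive inertial hybrid Tseng method for quasi-monotone variational inequalities with fixed point constraints, and stated that it converges for uniformly continuous operators. We show that this statement fails and determine the regularity that is needed. Fix a nonzero reflexive Banach space, a strongly convex Bregman function whose gradient is uniformly continuous on bounded sets, and admissible parameters with nonnegative inertia. The weak cluster points of the method satisfy the fixed point constraints for all admissible operators with modulus of continuity $\omega$ if and only if $\omega(t)=O(t^{1/3})$. In Hilbert spaces of dimension at least two, the same condition characterizes strong convergence for monotone operators. We then modify the method, without adding a linesearch, so that it converges for monotone $\nu$-Hölder operators when the gradient of the Bregman function is $\beta$-Hölder and $(1+\nu)(1+\beta)>2$. Within a natural class of outer approximation methods, no step size rule improves this range.

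**Keywords.** Bregman distance; Fixed point constraints; Hölder continuity; Hybrid projection method; Quasi-monotone variational inequalities; Self-adaptive step sizes.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$, and let $B:X\to X^*$. The solution sets of the variational inequality and of its Minty form are

$$VI(C,B)=\{q\in C:\langle Bq,x-q\rangle\ge0\ \ \forall x\in C\},$$
$$VI(C,B)^m=\{q\in C:\langle Bx,x-q\rangle\ge0\ \ \forall x\in C\}.$$

They coincide when $B$ is continuous and pseudo-monotone. Given mappings $T_1,\dots,T_N$ with fixed point sets $F(T_i)$, we seek a point of

$$\Gamma=VI(C,B)^m\cap\bigcap_{i=1}^NF(T_i).$$

Tseng's method [15] solves monotone Lipschitz problems with one projection onto $C$ per iteration. Liu and Yang [6] treated quasi-monotone Lipschitz operators with a step size rule of the form

$$\lambda_{n+1}=\min\Big\{\frac{\sigma\|w_n-y_n\|}{\|Bw_n-By_n\|},\ \lambda_n+\rho_n\Big\},\qquad\sum_n\rho_n<\infty,\tag{1.1}$$

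where $w_n$ and $y_n$ are the two points at which $B$ is evaluated. Reich et al. [12] combined Tseng's step with inertia, Bregman distances and the hybrid projection technique (see [3, 5]). They obtained strong convergence for monotone Lipschitz operators.

Several authors have weakened the Lipschitz condition. Self-adaptive methods for non-Lipschitz operators were studied by Mewomo et al. [8] in Banach spaces and by Wang, Liu and Yang [16] in Hilbert spaces. In Euclidean spaces, linesearch-free methods are known for convex minimization with locally Hölder gradients [9] and for locally Lipschitz monotone operators [10]. Sun, Zhang and Zhao [14] handle continuous monotone operators by linesearch and restarts.

Owolabi, Mewomo, Yao and Qin [11] added rule (1.1) and fixed point constraints to the method of [12]. Their Theorem 4.4 asserts strong convergence for uniformly continuous quasi-monotone operators. Its proof uses a positive lower bound on $\lambda_n$ [11, Lemma 4.1]. That bound is obtained by writing a fixed $\varepsilon>0$ as a bounded multiple of $\|w_n-y_n\|$, which is impossible when $\|w_n-y_n\|\to0$. This raises the following question.

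*How much continuity does the method need, and how far can the requirement be lowered by changing its step sizes and half-spaces?*

We give three answers.

1. For nonnegative inertia, the method enforces the fixed point constraints for all admissible operators with modulus $\omega$ exactly when $\omega(t)=O(t^{1/3})$ (Theorem 5.4). The exponent is the same for every space and every admissible Bregman function. Below it, the method can converge to a wrong point even when each $T_i$ is the constant map onto the unique solution. In Hilbert spaces of dimension at least two it also fails for gradients of convex functions.
2. A modified method converges when $\nabla g$ is $\beta$-Hölder and $\omega(t)=o(t^{(1-\beta)/(1+\beta)})$, where $g$ is the Bregman function (Theorem 4.4). For non-monotone operators, our convergence statements require Assumption 3.1(b).
3. The exponent $(1-\beta)/(1+\beta)$ is optimal among deterministic outer approximation methods that evaluate $B$ only at the inertial point and its forward-backward points, and are not given the Hölder constant (Theorem 5.6).

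To our knowledge, these thresholds do not appear in the literature. Counterexamples for Bregman methods of a different kind, concerning non-convergence of mirror descent, were given by Bolte and Pauwels [4].

Section 2 collects basic facts, and Section 3 states the two algorithms. Section 4 proves convergence. Section 5 contains the counterexamples and the sharpness theorems, and Section 6 concludes.

## 2. Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Every modulus is subadditive. A map $A$ is *of class $\omega$* if on each bounded set $\|Ax-Ay\|\le M\omega(\|x-y\|)$ for some $M$. We call $A$ *$\nu$-Hölder* if it is of class $t^\nu$. Asymptotic conditions on moduli refer to $t\to0^+$.

Throughout, $X\neq\{0\}$, and $g:X\to\mathbb R$ is Fréchet differentiable and strongly convex with constant $\tau>0$, with $\nabla g$ uniformly continuous on bounded sets. These are the properties of $g$ used in [11]. The map $\nabla g$ is then a bijection with inverse $\nabla g^*$. We write

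$$\hat x=\nabla g(x),\qquad D(x,y)=g(x)-g(y)-\langle\hat y,x-y\rangle,$$

and often define a point $x$ by giving $\hat x$. For $g=\frac12\|\cdot\|^2$ on $L_p$ with $1<p\le2$, one may take $\tau=p-1$, and $\nabla g$ is $(p-1)$-Hölder [2, 17].

We use the standard relations

$$\tau\|x-y\|\le\|\hat x-\hat y\|,\qquad\frac\tau2\|x-y\|^2\le D(x,y)\le\frac1{2\tau}\|\hat x-\hat y\|^2,\tag{2.1}$$

$$D(x,w)=D(x,y)+D(y,w)+\langle\hat y-\hat w,x-y\rangle,\tag{2.2}$$

$$D(x,y)=g^*(\hat y)-g^*(\hat x)-\langle\hat y-\hat x,x\rangle.\tag{2.3}$$

By (2.2), $D(x,y)+D(y,x)=\langle\hat x-\hat y,x-y\rangle$. By (2.3), $D(x,y)$ is convex in $\hat y$. For bounded sequences, the conditions $\|x_n-y_n\|\to0$, $\|\hat x_n-\hat y_n\|\to0$ and $D(x_n,y_n)\to0$ are equivalent.

The Bregman projection $y=\Pi_Q^gx$ onto a nonempty closed convex set $Q$ is characterized by

$$y\in Q,\qquad\langle\hat x-\hat y,x'-y\rangle\le0\quad\forall x'\in Q.\tag{2.4}$$

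**Definition 2.1.** An operator $B$ is *quasi-monotone* if $\langle Bx,y-x\rangle>0$ implies $\langle By,y-x\rangle\ge0$. It is *pseudo-monotone* if $\langle Bx,y-x\rangle\ge0$ implies the same conclusion.

**Definition 2.2.** A map $T:X\to X$ is *Bregman quasi-nonexpansive* if $F(T)\ne\emptyset$ and $D(q,Tx)\le D(q,x)$ for all $q\in F(T)$ and $x\in X$. We denote by $\hat F(T)$ the set of weak limits of sequences $\{x_n\}$ with $\|x_n-Tx_n\|\to0$.

For such a map, $F(T)=\bigcap_x\{q:D(q,Tx)\le D(q,x)\}$. Hence $F(T)$ and $\Gamma$ are closed and convex.

## 3. The Methods

**Assumption 3.1.**

(a) $B$ is quasi-monotone and uniformly continuous on $X$.

(b) Either $B$ is monotone, or both of the following hold:

- $\|Bx\|\le\liminf\|Bx_n\|$ whenever $\{x_n\}\subset C$ and $x_n\rightharpoonup x$;
- every zero of $B$ in $C\cap\bigcap_iF(T_i)$ lies in $VI(C,B)^m$.

(c) Each $T_i$ is Bregman quasi-nonexpansive with $\hat F(T_i)=F(T_i)$, and $\Gamma\ne\emptyset$.

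**Assumption 3.2.**

(a) $\lambda_1>0$, $0<\sigma<\tau$, $\rho_n\ge0$, and $\Lambda:=\lambda_1+\sum_n\rho_n<\infty$.

(b) $|\theta_n|\le\theta$, $\alpha_n\in(0,1)$, and $\alpha_n\to0$.

(c) $\delta_{n,i}\in(0,1)$, $\sum_{i=0}^N\delta_{n,i}=1$, and $\liminf_n\delta_{n,0}\delta_{n,i}>0$ for $1\le i\le N$.

**Algorithm 3.3** ([11, Algorithm 3.3]). Choose $v,x_0,x_1\in X$. For $n\ge1$, perform the following steps.

**Step 1.** $\hat w_n=\hat x_n+\theta_n(\hat x_n-\hat x_{n-1})$.

**Step 2.** $y_n=\Pi_C^g\nabla g^*(\hat w_n-\lambda_nBw_n)$ and $\hat z_n=\hat y_n-\lambda_n(By_n-Bw_n)$.

**Step 3.** $\hat s_n=\delta_{n,0}\hat z_n+\sum_{i=1}^N\delta_{n,i}\nabla g(T_iz_n)$ and $\hat t_n=\alpha_n\hat v+(1-\alpha_n)\hat s_n$.

**Step 4.** With $r_n=\|w_n-y_n\|$ and $\Delta_n=\|Bw_n-By_n\|$, set

$$\lambda_{n+1}=\min\{\sigma r_n/\Delta_n,\ \lambda_n+\rho_n\},\qquad\kappa_n=\frac{\sigma\lambda_n}{\tau\lambda_{n+1}},$$
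$$\mu_n=(1-\kappa_n)\big[D(z_n,y_n)+D(y_n,w_n)\big].$$

Here $r_n/\Delta_n=\infty$ if $\Delta_n=0$.

**Step 5.** $x_{n+1}=\Pi^g_{E_n\cap H_n}x_1$, where

$$E_n=\{x:D(x,t_n)\le\alpha_nD(x,v)+(1-\alpha_n)[D(x,w_n)-\mu_n]\},$$
$$H_n=\{x:\langle\hat x_1-\hat x_n,x-x_n\rangle\le0\}.$$

**Algorithm 3.4.** Proceed as in Algorithm 3.3, but in Step 4 use

$$r_n=\sqrt{2D(y_n,w_n)/\tau},\qquad\mu_n=D(y_n,w_n)-D(y_n,z_n).$$

**Remark 3.5.**

(i) The condition on zeros in Assumption 3.1(b) is absent from [11], but it cannot be dropped. If $x_0=x_1$ is a zero of $B$ in $C\cap\bigcap_iF(T_i)$, neither algorithm moves. The condition holds for every pseudo-monotone operator, so our counterexamples do not exploit this issue.

(ii) Step sizes based on the square root of a Bregman distance are used in [1]. The comparison of $D(y_n,z_n)$ with $D(y_n,w_n)$ follows the error criterion of Solodov and Svaiter [13].

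## 4. Convergence Analysis

Assumptions 3.1 and 3.2 are in force in this section. Put $d_n=\|w_n-y_n\|$. For both algorithms,

$$d_n\le r_n,\qquad\lambda_n\Delta_n\le\tau\kappa_nr_n,\qquad0<\lambda_n\le\Lambda.$$

Since $\lambda_{n+1}\le\lambda_n+\rho_n$, the limit $\lim\lambda_n\ge0$ exists. For Algorithm 3.3 and $d_n>0$,

$$\kappa_n=\max\Big\{\frac{\lambda_n\Delta_n}{\tau d_n},\ \frac{\sigma\lambda_n}{\tau(\lambda_n+\rho_n)}\Big\}.\tag{4.1}$$

The first lemma is the usual hybrid projection argument [3, 5, 12].

**Lemma 4.1.** *Both algorithms are well defined, and $\Gamma\subset E_n\cap H_n$. The points they generate form bounded sequences, $\|x_{n+1}-x_n\|\to0$, and $\|w_n-x_n\|\to0$. If one weak cluster point of $\{x_n\}$ lies in $\Gamma$, then $x_n\to\Pi^g_\Gamma x_1$.*

*Proof.* Let $q\in\Gamma$. We have
$$\hat w_n-\hat z_n=(\hat w_n-\lambda_nBw_n-\hat y_n)+\lambda_nBy_n.$$
Thus (2.4) and the Minty inequality give $\langle\hat w_n-\hat z_n,q-y_n\rangle\le0$. The function $D(\cdot,z_n)-D(\cdot,w_n)$ is affine with linear part $\hat w_n-\hat z_n$. Hence

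$$D(q,z_n)-D(q,w_n)\le D(y_n,z_n)-D(y_n,w_n)\le-\mu_n.$$

The last step is an equality for Algorithm 3.4. For Algorithm 3.3 it follows from

$$D(y_n,z_n)+D(z_n,y_n)\le\tau\kappa_nd_n\|z_n-y_n\|\le\kappa_n[D(y_n,w_n)+D(z_n,y_n)].$$

Convexity gives $D(q,s_n)\le D(q,z_n)$ and $D(q,t_n)\le\alpha_nD(q,v)+(1-\alpha_n)D(q,s_n)$. So $q\in E_n$. Since $H_1=X$, induction and (2.4) give $\Gamma\subset H_n$.

By (2.2),

$$D(x,x_n)\le D(x,x_1)-D(x_n,x_1)\qquad\forall x\in H_n.\tag{4.2}$$

Apply this with $x=x_{n+1}$ and with $x=\bar q:=\Pi_\Gamma^gx_1$. It shows that $D(x_n,x_1)$ is nondecreasing and at most $D(\bar q,x_1)$, and that $D(x_{n+1},x_n)\to0$. Hence $\{x_n\}$ is bounded, and both limits follow.

The other sequences of points are bounded because $B$, $\nabla g$, $\nabla g^*$, $\Pi_C^g$ and the $T_i$ are bounded on bounded sets.

Finally, suppose that a weak cluster point $\bar x$ lies in $\Gamma$. Then $\lim D(x_n,x_1)\ge D(\bar x,x_1)\ge D(\bar q,x_1)$, and (4.2) gives $D(\bar q,x_n)\to0$. □

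**Lemma 4.2.** *Suppose that one of the following holds:*

(i) *$\lim\lambda_n>0$;*

(ii) *Algorithm 3.4 is used;*

(iii) *Algorithm 3.3 is used and $B$ is $\frac13$-Hölder.*

*Then $d_n\to0$, $\|z_n-x_n\|\to0$, and $\|z_n-T_iz_n\|\to0$ for all $i$. Consequently, every weak cluster point of $\{x_n\}$ lies in $C\cap\bigcap_iF(T_i)$.*

*Proof.* We first find $c>0$ such that

$$\mu_n\ge cD(y_n,w_n)-o(1).\tag{4.3}$$

Suppose that $\lim\lambda_n>0$. Then $\kappa_n\to\sigma/\tau<1$, which gives (4.3) for Algorithm 3.3. For Algorithm 3.4, use in addition
$$D(y_n,z_n)\le\frac{\lambda_n^2\Delta_n^2}{2\tau}\le\kappa_n^2D(y_n,w_n).$$

Now suppose that $\lambda_n\to0$. In case (ii), $D(y_n,z_n)\to0$, so (4.3) holds. In case (iii), $\mu_n=0$ if $d_n=0$. Otherwise (4.1) gives $\mu_n\ge(1-\sigma/\tau)D(y_n,w_n)-\epsilon_n$, where

$$\epsilon_n=\frac{\lambda_n\Delta_n}{\tau d_n}\big[D(z_n,y_n)+D(y_n,w_n)\big]\le\frac{\lambda_n^3}{2\tau^2}\,\frac{\Delta_n^3}{d_n}+\frac{\lambda_n\Delta_n}{\tau}\|\hat w_n-\hat y_n\|.\tag{4.4}$$

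The quotient $\Delta_n^3/d_n$ is bounded because $B$ is $\frac13$-Hölder. Thus $\epsilon_n\to0$, and (4.3) is proved.

Since $x_{n+1}\in E_n$, Lemma 4.1 gives

$$D(x_{n+1},t_n)+(1-\alpha_n)\mu_n\le\alpha_nD(x_{n+1},v)+D(x_{n+1},w_n)\to0.$$

With (4.3), this yields $d_n\to0$ and $\|t_n-x_n\|\to0$. It follows that $\Delta_n\to0$ and $\|z_n-x_n\|\to0$. As $\|\hat t_n-\hat s_n\|\to0$, we also have $\|\hat z_n-\hat s_n\|\to0$.

For $q\in\Gamma$, quasi-nonexpansiveness and (2.2) give
$$D(z_n,T_iz_n)\le\langle\hat z_n-\nabla g(T_iz_n),z_n-q\rangle.$$
Therefore

$$\sum_{i=1}^N\delta_{n,i}D(z_n,T_iz_n)\le\langle\hat z_n-\hat s_n,z_n-q\rangle\to0.$$

Since $\liminf_n\delta_{n,i}>0$, we get $\|z_n-T_iz_n\|\to0$. The last assertion follows from $y_n\in C$ and $\hat F(T_i)=F(T_i)$. □

The next lemma adapts the limit argument of [6] and [11, Lemma 4.3].

**Lemma 4.3.** *Suppose that, along a subsequence, $x_n\rightharpoonup\bar x\in\bigcap_iF(T_i)$ and $\|\hat w_n-\hat y_n\|/\lambda_n\to0$. Then $\bar x\in\Gamma$.*

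*Proof.* We work along the subsequence. We have $d_n\to0$, so $\Delta_n\to0$ and $y_n\rightharpoonup\bar x\in C$. Fix $x\in C$. By (2.4),

$$\langle By_n,x-y_n\rangle\ge-\big(\|\hat w_n-\hat y_n\|/\lambda_n+\Delta_n\big)\|x-y_n\|\to0.$$

If $B$ is monotone, this gives $\langle Bx,x-\bar x\rangle\ge0$.

Otherwise we use the second alternative of Assumption 3.1(b). If $B\bar x=0$, we are done. If not, then $\liminf\|By_n\|>0$, so there are $u_n\to0$ in $X$ with $\langle By_n,x+u_n-y_n\rangle>0$ for large $n$. Quasi-monotonicity gives $\langle B(x+u_n),x+u_n-y_n\rangle\ge0$. In the limit, $\langle Bx,x-\bar x\rangle\ge0$. □

**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 hold. Let $B$ be of class $\omega$, and let $\nabla g$ be $\beta$-Hölder with $0<\beta\le1$.*

(a) *If $\omega(t)=O(t^{1/3})$ and $\omega(t)=o(t^{1-\beta})$, then Algorithm 3.3 converges strongly to $\Pi^g_\Gamma x_1$. The first condition can be omitted when every $T_i$ is the identity.*

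(b) *If $\omega(t)=o(t^{(1-\beta)/(1+\beta)})$, then Algorithm 3.4 converges strongly to $\Pi^g_\Gamma x_1$.*

*Proof.* Put $\beta'=\beta$ in (a) and $\beta'=2\beta/(1+\beta)$ in (b). In both cases $\omega(t)=o(t^{1-\beta'})$. We claim that

$$\|\hat w_n-\hat y_n\|=O(r_n^{\beta'}).\tag{4.5}$$

This is immediate in (a). In (b), let $u$ be a unit vector and let $s>0$ range over a bounded interval. By (2.2),

$$0\le D(y_n-su,w_n)\le Ms^{1+\beta}+D(y_n,w_n)-s\langle\hat y_n-\hat w_n,u\rangle.$$

If $y_n\ne w_n$, take $s=D(y_n,w_n)^{1/(1+\beta)}$ and maximize over $u$. This proves (4.5).

If $\lim\lambda_n>0$, Lemma 4.2 gives $\|\hat w_n-\hat y_n\|/\lambda_n\to0$.

If $\lambda_n\to0$, then $\lambda_{n+1}<\lambda_n$ for infinitely many $n$. Along these indices $\lambda_{n+1}=\sigma r_n/\Delta_n$, so $r_n\to0$. Since $\Delta_n=O(\omega(r_n))$,

$$\frac{\|\hat w_n-\hat y_n\|}{\lambda_n}\le\frac{\|\hat w_n-\hat y_n\|\Delta_n}{\sigma r_n}=O\big(r_n^{\beta'-1}\omega(r_n)\big)\to0.$$

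In either case, choose a weakly convergent subsequence of $\{x_n\}$ along which this quotient tends to zero. Its limit is a common fixed point, by Lemma 4.2 or because every $T_i$ is the identity. Lemmas 4.3 and 4.1 finish the proof. □

## 5. Counterexamples and Sharpness

The cubic term in (4.4) can make $\mu_n$ so negative that it cancels the progress due to the $T_i$. We arrange for this cancellation to be almost exact at every iteration.

Write $E_n=\{x:\phi_n(x)\le-\mu_n\}$, where

$$\phi_n(x)=\frac{D(x,t_n)-\alpha_nD(x,v)-(1-\alpha_n)D(x,w_n)}{1-\alpha_n}.$$

The function $\phi_n$ is affine with linear part $\hat w_n-\hat s_n$. By Assumption 3.2,
$$\iota:=\inf_n(1-\alpha_n)(1-\delta_{n,0})>0.$$

**Lemma 5.1.** *Let $v=x_1$ and $T_1=\dots=T_N=T$, where $T$ is continuous and $Tx_1\ne x_1$. There are $c_0,C_0>0$ such that, for every sufficiently small $R>0$ and $U=\{x:\|\hat x-\hat x_1\|\le R\}$,*

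$$c_0\le\phi_n(x)\le C_0\qquad\text{whenever }x,w_n,z_n\in U.$$

*Proof.* Put $m=\|\nabla g(Tx_1)-\hat x_1\|$. Take $R\le\iota m/8$ so small that $m/2\le\|\nabla g(Tz)-\hat z\|\le2m$ on $U$. Since

$$\hat t_n-\hat x_1=(1-\alpha_n)\big[\hat z_n-\hat x_1+(1-\delta_{n,0})(\nabla g(Tz_n)-\hat z_n)\big],$$

we have $\iota m/4\le\|\hat t_n-\hat x\|\le3m$. By (2.1) and the uniform continuity of $\nabla g$ on bounded sets, $2c_0\le D(x,t_n)\le C'$ with positive constants independent of $n$ and $R$.

For small $R$, both $D(x,v)$ and $D(x,w_n)$ are at most $2R^2/\tau\le c_0$. The claim follows with $C_0=C'/\iota$. □

**Theorem 5.2.** *Let $X$ and $g$ be as in Section 2, and let Assumption 3.2 hold with $\theta_n\ge0$. Let $\omega$ be a modulus with*

$$\limsup_{t\to0^+}\omega(t)^3/t=\infty.\tag{5.1}$$

*Fix $q\in X$, and take $C=X$ and $T_i\equiv q$. There are a starting point $v=x_0=x_1$ and a pseudo-monotone, weak-to-norm continuous operator $B$ such that*

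$$\|Bx-By\|\le\omega(\|x-y\|)\quad\forall x,y\in X,\qquad\Gamma=\{q\},$$

*and Algorithm 3.3 converges strongly to a point different from $q$.*

*Proof.* Fix a unit functional $e\in X^*$, and put

$$\gamma(\xi)=\nabla g^*(\hat q+\xi e),\qquad\Phi(\xi)=\langle e,\gamma(\xi)\rangle.$$

The function $\Phi$ is Lipschitz and strictly increasing. Hence the set $G$ of points where it has a positive derivative is dense in $\mathbb R$. By (2.3),

$$D(\gamma(s),\gamma(t))=\int_s^t(\Phi(\xi)-\Phi(s))\,d\xi.\tag{5.2}$$

We construct $B$ in the form $Bx=b(\langle e,x\rangle)e$.

*Step 1: the trajectory.* Choose $\xi_0=\xi_1\in G\cap(0,\infty)$ and set $v=x_0=x_1=\gamma(\xi_1)$. Take $R<\xi_1$ as in Lemma 5.1, and put $\xi_\infty=\xi_1-R/2$. By density, we can choose $\xi_2,\xi_3,\dots$ successively so that

$$\frac{\theta}{1+\theta}<\frac{\xi_n-\xi_\infty}{\xi_{n-1}-\xi_\infty}<\frac{1+\theta}{2+\theta}\qquad(n\ge2)$$

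and the numbers $\zeta_n=\xi_n+\theta_n(\xi_n-\xi_{n-1})$, $n\ge1$, are distinct points of $G$. Then $\xi_n\downarrow\xi_\infty$ and $\xi_\infty<\zeta_n\le\xi_n$.

The numbers $\pi_n=\Phi(\zeta_n)$ are distinct, exceed $\pi_\infty=\Phi(\xi_\infty)$, and converge to it. Choose pairwise disjoint open intervals $I_n\subset(\pi_\infty,\infty)$ with $\pi_n\in I_n$.

*Step 2: one iteration.* Suppose that $x_j=\gamma(\xi_j)$ for $j\le n$ and that $\lambda_n$ has been determined. Then $w_n=\gamma(\zeta_n)$. Put $m=\Phi'(\zeta_n)>0$, and for $\ell>0$ put

$$k=\Phi(\zeta_n)-\Phi(\zeta_n-\ell),\qquad A=\lambda_n\omega(k).$$

The number $k$ takes all small positive values, and $k\sim m\ell$. By (5.1), we may let $\ell\to0$ along a sequence on which $\omega(k)^3/k\to\infty$. On this sequence $A\to0$ and $\ell=o(A)$. We take $\ell$ so small that
$$\ell<A\le R/2,\qquad k<1/n,\qquad[\pi_n-2k,\pi_n+k]\subset I_n.$$

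Assign the trial values

$$b(\pi_n)=\ell/\lambda_n,\qquad b(\pi_n-k)=c,\qquad c\in[\ell/\lambda_n,\omega(k)].$$

They give $y_n=\gamma(\zeta_n-\ell)$ and $z_n=\gamma(\zeta_n-\lambda_nc)$. The points $w_n$, $z_n$ and $\gamma(\xi_{n+1})$ lie in $U$. By (4.1), the quantity

$$J(c)=\phi_n(\gamma(\xi_{n+1}))+\mu_n$$

is continuous in $c$.

At $c=\ell/\lambda_n$ we have $\Delta_n=0$. Hence $\mu_n\ge0$ and $J(c)\ge c_0$.

At $c=\omega(k)$, the bound $\tau d_n\le\ell$ gives $\kappa_n\ge(A-\ell)/\ell$. Formula (5.2) and the differentiability of $\Phi$ at $\zeta_n$ give $D(z_n,y_n)=(m/2+o(1))A^2$. Therefore

$$-\mu_n\ge(1+o(1))\frac{mA^3}{2\ell}=(1+o(1))\frac{m^2\lambda_n^3}{2}\,\frac{\omega(k)^3}{k}\to\infty.$$

Here $n$ is fixed and $\ell\to0$ along the chosen sequence. Fix $\ell$ so that $-\mu_n>C_0$ at this endpoint, and denote the corresponding $k$ by $k_n$. Then $J(\omega(k_n))<0$, so we can fix $c$ with $J(c)=0$. This also determines $\lambda_{n+1}$.

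The linear part of $\phi_n$ is $[(1-\delta_{n,0})\zeta_n+\delta_{n,0}\lambda_nc]\,e$, a positive multiple of $e$. Thus
$$E_n=\{x:\langle e,x\rangle\le\Phi(\xi_{n+1})\}.$$
Also $H_1=X$, and $H_n=\{x:\langle e,x\rangle\le\Phi(\xi_n)\}$ for $n\ge2$. By (2.4), $x_{n+1}=\gamma(\xi_{n+1})$, which completes the induction.

*Step 3: the operator.* Set $b=0$ on $(-\infty,\pi_\infty]$. Now $b$ is defined on the closed set

$$S=(-\infty,\pi_\infty]\cup\{\pi_n,\ \pi_n-k_n:n\ge1\}.$$

At either node of index $n$ we have $0<b\le\omega(k_n)$, and every other point of $S$ is at distance at least $k_n$. Hence $|b(s)-b(s')|\le\omega(|s-s'|)$ on $S$. McShane's formula [7],

$$b(t)=\inf_{s\in S}\{b(s)+\omega(|t-s|)\},$$

extends $b$ to $\mathbb R$ with the same modulus. The extension is positive on $(\pi_\infty,\infty)$.

To check pseudo-monotonicity, let $\langle Bx,y-x\rangle\ge0$. If $\langle e,y-x\rangle\ge0$, then $\langle By,y-x\rangle\ge0$ because $b\ge0$. Otherwise $Bx=0$, so $\langle e,y\rangle<\langle e,x\rangle\le\pi_\infty$ and $By=0$.

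Finally, $Bq=0$, so $\Gamma=\{q\}$, whereas $x_n\to\gamma(\xi_\infty)\ne q$. □

Monotonicity does not remove the obstruction.

**Theorem 5.3.** *Let $X$ be a Hilbert space of dimension at least two, with $g=\frac12\|\cdot\|^2$ and $C=X$. Let Assumption 3.2 hold with $\theta_n\ge0$, and let $\omega$ satisfy (5.1). There are a closed half-space $F$ and a convex function whose gradient $B$ is weak-to-norm continuous and satisfies $\|Bx-By\|\le4\omega(\|x-y\|)$, with the following property. If each $T_i$ is the metric projection onto $F$, then $\Gamma\ne\emptyset$, but Algorithm 3.3 started at $v=x_0=x_1=0$ satisfies $\operatorname{dist}(x_n,F)\ge\frac12$ for all $n$.*

*Proof.* Here $\tau\le1$. Take orthonormal vectors $e,e'$, and put

$$u=\frac{e+e'}{\sqrt2},\qquad F=\{x:\langle e,x\rangle\le-1\},\qquad K=\{\xi e+\chi e':|\chi|\le\xi/2\}.$$

On the convex cone $K$ we have $\langle u,x\rangle\ge\|x\|/4$. Take $R\le\frac12$ as in Lemma 5.1.

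Call $k>0$ *good for $\lambda$* if
$$\lambda\omega(k)\ge2k\qquad\text{and}\qquad\lambda^3\omega(k)^3\ge4C_0k.$$
By (5.1), each $\lambda>0$ has arbitrarily small good numbers, and they remain good for larger $\lambda$. Choose $k_1$ good for $\lambda_1$ with

$$4(1+2\theta)k_1+\Lambda\omega(k_1)\le R,\qquad20k_1^2<\tau c_0,\qquad\Lambda\omega(k_1)\le\iota/8.\tag{5.3}$$

Put $h(x)=\langle u,x\rangle+k_1$. We construct $B$ in the form $Bx=b(h(x))u$. Observe that

$$x\in-K\ \text{ and }\ h(x)\ge0\quad\Longrightarrow\quad\|x\|\le4k_1.\tag{5.4}$$

*Step 1: the induction hypothesis.* We maintain the following properties, which hold for $n=1$:

- $x_{n-1},x_n\in-K$, and $h$ is positive at both points;
- $k_n:=h(w_n)$ lies in $(0,k_1]$ and is good for $\lambda_n$.

Put $a_n=2k_n/\lambda_n$, and assign the trial values

$$b(k_n)=a_n,\qquad b(-k_n)=-c,\qquad c\in[a_n,\omega(k_n)].$$

Then $y_n=w_n-2k_nu$, $h(y_n)=-k_n$, and $z_n=w_n+\lambda_ncu$. By (5.3) and (5.4), the points $x_n,w_n,z_n$ lie in $U$.

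The outer normal of $E_n$ is

$$w_n-s_n=(1-\delta_{n,0})(1+\langle e,z_n\rangle)e-\lambda_ncu.$$

By (5.3), it lies in $K$ and has $e$-component at least $3\iota/8$. The outer normal $-x_n$ of $H_n$ also lies in $K$. Hence $E_n\cap H_n$ contains $x_n-se$ for large $s$. Its point of least norm, $x_{n+1}(c)$, is the negative of a nonnegative combination of the two normals, so it lies in $-K$.

The map $c\mapsto x_{n+1}(c)$ is continuous. Indeed, the coefficients defining $E_n$ are continuous in $c$. If $c_j\to c$ and $\varepsilon>0$, then $x_{n+1}(c)-\varepsilon e$ is feasible at $c_j$ for large $j$. Thus $\limsup_j\|x_{n+1}(c_j)\|\le\|x_{n+1}(c)\|$. Every cluster point of this planar sequence is feasible at $c$, and therefore equals $x_{n+1}(c)$.

*Step 2: the choice of $c$.* At $c=a_n$ we have $\kappa_n=2/\tau$ and $D(z_n,y_n)+D(y_n,w_n)=10k_n^2$. So $-\mu_n<c_0$, and $E_n$ misses $U$. By (5.4), $h(x_{n+1})<0$.

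At $c=\omega(k_n)$ we have

$$-\mu_n\ge\frac{\lambda_n\omega(k_n)}{2k_n}\cdot\frac{\lambda_n^2\omega(k_n)^2}{2}\ge C_0.$$

So $x_n\in E_n$, and $x_{n+1}=x_n$.

It follows that the continuous function

$$c\mapsto h(w_{n+1})=(1+\theta_{n+1})h(x_{n+1})-\theta_{n+1}h(x_n)\tag{5.5}$$

takes every value in $(0,h(x_n))$. For every trial value $c$,
$$\lambda_{n+1}\ge\lambda':=\min\{\lambda_n,\ \sigma k_n/\omega(k_n)\}.$$
Choose $k_{n+1}$ good for $\lambda'$ with

$$k_{n+1}<\min\{k_n/2,\ h(x_n)\},\qquad\omega(k_{n+1})\le a_n.$$

Then fix $c=c_n$ so that $h(w_{n+1})=k_{n+1}$. By (5.5), $h(x_{n+1})>0$, which completes the induction.

*Step 3: the operator.* Put $b(0)=0$ and $S=\{0\}\cup\{\pm k_n:n\ge1\}$. Since $a_{n+1}\le c_{n+1}\le a_n$, the function $b$ is nondecreasing on $S$. Also $|b(s)|\le\omega(|s|)$ on $S$.

Any two points $s<t$ of $S$ satisfy $t-s\ge\frac12\max\{|s|,|t|\}$. Hence $b(t)-b(s)\le4\omega(t-s)$, and

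$$b(t)=\inf_{s\in S}\{b(s)+4\omega((t-s)_+)\}$$

is a nondecreasing extension with modulus $4\omega$. Thus $B$ is the gradient of a convex function.

The operator $B$ vanishes on the hyperplane $\{h=0\}$, which meets $F$. So $\Gamma\ne\emptyset$. On the other hand, $\|x_n\|\le R\le\frac12$ for all $n$. □

Both examples satisfy Assumption 3.1 and the hypotheses imposed on $B$ and $T_i$ in [11]. Hence [11, Theorem 4.4] is false as stated. By Lemma 4.2(i), $\lambda_n\to0$ in both examples, so [11, Lemma 4.1] is false as well.

**Theorem 5.4.** *Fix $X$ and $g$ as in Section 2, parameters satisfying Assumption 3.2 with $\theta_n\ge0$, and a modulus $\omega$. Consider all runs of Algorithm 3.3, from arbitrary starting points, on problems satisfying Assumption 3.1 with $B$ of class $\omega$. The following are equivalent:*

(i) *$\omega(t)=O(t^{1/3})$;*

(ii) *in every run, all weak cluster points of $\{x_n\}$ lie in $\bigcap_iF(T_i)$.*

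*If $\nabla g$ is $\beta$-Hölder for some $\beta>2/3$, they are also equivalent to:*

(iii) *every run converges strongly to $\Pi_\Gamma^gx_1$.*

*This covers $g=\frac12\|\cdot\|^2$ on Hilbert spaces and on $L_p$ for $5/3<p\le2$. For this $g$ on a Hilbert space of dimension at least two, the equivalences persist when only monotone operators are allowed.*

*Proof.* Lemma 4.2 gives (i)⇒(ii), and Theorem 5.2 gives (ii)⇒(i). If $\beta>2/3$, then (i) implies $\omega(t)=o(t^{1-\beta})$, so Theorem 4.4(a) gives (iii). Clearly (iii)⇒(ii). For monotone operators, use Theorem 5.3 in place of Theorem 5.2. □

It remains to ask whether other step sizes or half-spaces could improve on Algorithm 3.4. For this question we omit the fixed point constraints.

**Definition 5.5.** Fix $X$, $g$ and $C$. A *forward-backward outer approximation method* is a deterministic procedure whose $n$th iteration has the following form.

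1. It forms $w_n$ as in Step 1, with any real $\theta_n$.
2. It evaluates $B$ at $w_n$ and at any number of adaptively chosen points $y_n(\lambda)=\Pi_C^g\nabla g^*(\hat w_n-\lambda Bw_n)$, $\lambda>0$.
3. It chooses a nonempty closed convex set $Q_n$ and sets $x_{n+1}=\Pi^g_{Q_n}x_1$.

All choices depend on $B$ only through the values observed so far. The method is *$\nu$-valid* if $VI(C,B)\subset Q_n$ for all $n$ whenever $B$ is monotone, uniformly continuous and $\nu$-Hölder, and $VI(C,B)\neq\emptyset$.

Algorithms 3.3 and 3.4 with $T_i=I$ are $\nu$-valid for every $\nu\in(0,1]$. The definition also permits arbitrary linesearches in $\lambda$ and the retention of all earlier half-spaces. It does not cover searches along the segment $[w_n,y_n]$.

**Theorem 5.6.** *In each of the following settings there are a point $x_1\in C$ and a monotone, uniformly continuous, $\nu$-Hölder operator $B$ with $x_1\notin VI(C,B)\ne\emptyset$, such that every $\nu$-valid method started at $x_0=x_1$ has $x_n=x_1$ for all $n$.*

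(a) *$0<\beta<1$, $\nu=(1-\beta)/(1+\beta)$, $C=X=\mathbb R^2$, and $g$ is a suitable strongly convex function with $\beta$-Hölder gradient.*

(b) *$X=\ell_p$ with $1<p<2$, $g=\frac12\|\cdot\|^2$, $0<\nu<2/p-1$, and $C$ is a suitable affine plane.*

*Proof.* *Step 1: a reduction.* Let $C=x_1+\operatorname{span}\{u,u'\}$ with $u,u'$ linearly independent. Suppose that, for some $M,h_0>0$,

$$\langle\nabla g(x_1+au+hu')-\hat x_1,u\rangle>0\qquad\text{whenever }M|a|^{1+\nu}<h<h_0.\tag{5.6}$$

We show that the conclusion follows. Extend the coordinates $a,h$ to continuous affine functions on $X$, and put

$$f=M|a|^{1+\nu}-h+h^2/h_0,\qquad B=\nabla f.$$

Then $B$ is monotone and has the required continuity. The only solution in $C$ has coordinates $(0,h_0/2)$.

Let $y=\Pi^g_C\nabla g^*(\hat x_1-\lambda Bx_1)$ with $\lambda>0$. Since $\langle Bx_1,u\rangle=0$, (2.4) gives $\langle\hat y-\hat x_1,u\rangle=0$. Every point of $C$ with $f<0$ satisfies $M|a|^{1+\nu}<h<h_0$. So (5.6) yields

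$$f(y)\ge0=f(x_1)\qquad\text{for every }\lambda>0.\tag{5.7}$$

For $0<\varepsilon<h_0/4$, put
$$B_\varepsilon=\min\{1,(1+f/\varepsilon)_+\}\,B.$$
This is the gradient of a nondecreasing convex function of $f$, so it is monotone. It is $\nu$-Hölder. It is also uniformly continuous, because it depends only on $(a,h)$ and agrees with $B$ outside a compact set of these coordinates. Moreover, $B_\varepsilon=B$ on $\{f\ge0\}$, and $B_\varepsilon=0$ on the nonempty set $C\cap\{f\le-\varepsilon\}$.

Suppose that the runs for $B$ and for all $B_\varepsilon$ have coincided and stayed at $x_1$ up to iteration $n$. Then $w_n=x_1$, and by (5.7) they observe the same values in this iteration. So they choose the same $Q_n$. Validity for every $B_\varepsilon$ gives $Q_n\supset C\cap\{f<0\}$. The closure of this set contains $x_1$, and hence $x_{n+1}=x_1$. It remains to verify (5.6).

*Step 2: setting (a).* Put $p=1+\beta$, so that $1+\nu=2/p$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=s$ on $[-1,1]$. Define
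$$\chi(a,h)=h^p\psi(ah^{-p/2})\quad(h>0),\qquad\chi(a,h)=0\quad(h\le0).$$
Uniformly in $a\in\mathbb R$ and $h>0$,

$$\chi_a=O(h^{p/2}),\quad\chi_h=O(h^{p-1}),\quad\chi_{aa}=O(1),\quad\chi_{ah}=O(h^{p/2-1}),\quad\chi_{hh}=O(h^{p-2}).$$

In particular, $\chi$ is $C^1$. For small $\epsilon\in(0,1)$, the function

$$g(a,h)=a^2+h^2+|h|^p+\epsilon\chi(a,h)$$

has Hessian at least the identity off the line $h=0$. Being $C^1$, it is strongly convex with $\tau=1$.

On bounded sets, $\|\nabla\chi\|=O(|h|^\beta)$, and $\|\nabla^2\chi\|=O(|h|^{\beta-1})$ for $h\neq0$. Consider two points at distance $t$. If both have $|h|\le2t$, use the first bound. Otherwise $|h|\ge t$ on the segment between them, and the second bound applies. Thus $\nabla\chi$, and hence $\nabla g$, is $\beta$-Hölder.

Finally, $\nabla g(0)=0$, and
$$g_a(a,h)=2a+\epsilon h^{p/2}>0\qquad\text{when }h>0,\ |a|<\tfrac\epsilon2h^{p/2}.$$
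This is (5.6) for $x_1=0$, the coordinate vectors $u,u'$, $M=(2/\epsilon)^{2/p}$ and $h_0=1$.

*Step 3: setting (b).* Put $\eta=1/(1+\nu)>p/2$. Choose $m\in\mathbb N$ so large that
$$\eta':=\frac{1+(m+1)p/2}{m}<\eta.$$
For $k\ge1$, set $\pi_k=2^{-(m+1)k}$ and $u_k=2^{-k}\pi_k^{1-p/2}$. Let the $k$th pairs of coordinates of $x_1$, $u$ and $u'$ be, respectively,

$$(\pi_k,\pi_k),\qquad(u_k,-u_k),\qquad(2^{-k},-2^{-k}).$$

Put $j(s)=|s|^{p-1}\operatorname{sgn}s$ and $G_k(s)=j(\pi_k+s)-j(\pi_k-s)$. We have $\nabla g(y)=\|y\|^{2-p}(j(y_i))_i$ and $\langle\hat x_1,u\rangle=0$. Thus the left side of (5.6) has the sign of

$$\Sigma=\sum_{k\ge1}u_kG_k(au_k+2^{-k}h).$$

Each $G_k$ is odd and increasing. By homogeneity,
$$|G_k(s)|\le L\pi_k^{p-2}|s|,\qquad G_k(\pi_k/2)=c\pi_k^{p-1},$$
where $L,c>0$ depend only on $p$. For $h>0$, the $k$th term of $\Sigma$ is therefore at least $-L4^{-k}|a|$.

Now let $|a|<h^\eta$ with $h>0$ small, and choose $k$ with $2^{-mk}\le h<2^{-m(k-1)}$. Then $\pi_k\le2^{-k}h$, and

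$$|a|u_k\le2^{-k}h^{1+\eta-p/2}\le2^{-k}h/2.$$

Hence $au_k+2^{-k}h\ge\pi_k/2$, and this term of $\Sigma$ is at least

$$c\,2^{-k}\pi_k^{p/2}=c\,2^{-mk\eta'}\ge c\,(2^{-m}h)^{\eta'}.$$

It follows that $\Sigma\ge c(2^{-m}h)^{\eta'}-Lh^\eta>0$ for all small $h$. This proves (5.6) with $M=1$. □

**Corollary 5.7.** *Let $X=\ell_p$ with $1<p<2$, and let $g=\frac12\|\cdot\|^2$. If $2/p-1<\nu\le1$, then under Assumptions 3.1 and 3.2 Algorithm 3.4 converges strongly for every $\nu$-Hölder operator. If $0<\nu<2/p-1$, there is a monotone $\nu$-Hölder problem on which every $\nu$-valid method fails.*

*Proof.* Apply Theorem 4.4(b) with $\beta=p-1$, and Theorem 5.6(b). □

## 6. Conclusion

With nonnegative inertia, the hybrid method of [11] enforces its fixed point constraints on a continuity class exactly when that class consists of $\frac13$-Hölder operators. The exponent comes from the cubic term in (4.4), and it does not depend on the space or on the Bregman function. Changing two scalar quantities removes this obstruction and gives convergence for $(1+\nu)(1+\beta)>2$. This range is optimal for the methods of Definition 5.5.

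Our counterexamples are worst-case constructions tied to particular starting points, and they say nothing about typical runs. We have not characterized full convergence of Algorithm 3.3 when $\beta\le2/3$, nor settled the endpoint $\nu=2/p-1$ in $\ell_p$.
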